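\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Stabilization of Negative Imaginary Systems through Uncertain Sensor and Actuator Dynamics and Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flexible structures with colocated force actuators and position sensors are negative imaginary (NI). Under a DC gain bound, one linear controller stabilizes them whatever their resonant frequencies, but an arbitrarily short delay in the loop destroys this guarantee. In this paper we recover it by nonlinear feedback. We construct one controller which drives to zero the state of every strictly proper linear NI plant with compact resolvent, observable undamped modes and no pole at the origin. Infinitely many undamped modes are allowed, and there is no DC gain condition. The sensor and actuator are unknown stable linear time-invariant systems without zeros at nonzero frequencies, subject to a known but arbitrarily large regularity bound. They may contain delays, right half plane zeros and sign reversals. The transients obey a bound which depends on the plant only through its DC gain and its number of inputs. We also prove that no linear controller, even a time-varying one designed for a known positive delay, gives convergence with such a uniform bound. No rate of convergence is claimed.
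\end{abstract}

\end{frontmatter}

\section{Introduction}

Nanopositioners, space structures and other lightly damped mechanical systems have many more resonant modes than a design model can contain. Negative imaginary (NI) systems theory, introduced in \cite{lanzon2008,petersen2010}, gives controllers which are safe for all of these modes at once, and it is used for this reason in vibration control; see, e.g., \cite{Bhikkaji2012}. Its central result concerns the positive feedback interconnection of an NI plant $G(s)$, which we take to be strictly proper with no pole at the origin, and a strictly negative imaginary (SNI) controller $H(s)$. Stability is then equivalent to
\begin{equation}\label{DC}
\lambda_{max}(G(0)H(0))<1 .
\end{equation}
Undamped modes were included in \cite{xiong2010}, and the proof for that case was corrected in \cite{ghallab2016} by means of a Lyapunov function. This function gives more than pole locations. It bounds the energy of the plant by a multiple of the initial energy, and the multiple does not depend on the number of modes or on their frequencies.

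The stability result has been extended to general feedthrough terms and free body motion in \cite{lanzon2017}, to distributed parameter systems in \cite{Opmeer2011,khong2018}, and to nonlinear systems in \cite{ghallab2022}. In all of these results, both halves of the loop must be NI. Hence the sensor and actuator dynamics must not spoil the NI property at any frequency. For linear time-invariant design this is unavoidable. By the converse theorem of \cite{khong2024}, a stable rational controller which stabilizes all NI plants with a given DC gain bound has to be SNI. A scalar cascade of sensor, controller and actuator with relative degree three, or with any delay, is not SNI. The resulting spillover instability has been known since \cite{goh1985} for actuator dynamics and \cite{datko1988} for delays.

Adaptive and time-varying methods address parts of this difficulty. The model-free controllers of \cite{kobayashi2001,hastir2026} apply to flexible structures, but act directly at the colocated port. Unknown delays are treated in \cite{miller2005,bresch2009,dinh2026} for finite-dimensional plants whose model or order is given. Universal switching controllers, \cite{martensson1985,logemann1997}, need very little prior knowledge. However, they rest on exponential stabilizability, and their transients are not bounded uniformly over the plants.

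In this paper, we show that only the structure needs to be NI, and that the rest of the loop need not be. Theorem~\ref{th:main} gives a single nonlinear controller for all of the NI plants in Definition~\ref{def:NI} and all of the stable sensors and actuators in Definition~\ref{def:F}. The latter have no zeros at nonzero frequencies and satisfy one known bound, which limits the delay among other things. The state tends to zero, and a bound of the kind supplied by the Lyapunov function of \cite{ghallab2016} still holds. Theorem~\ref{th:linear} shows that linear controllers, including time-varying ones, cannot give both properties once there is a delay. Theorem~\ref{th:needNI} shows that no controller can give both if the NI assumption on the structure is dropped. Corollary~\ref{cor} then characterizes the scalar sensor and actuator dynamics, rational up to a delay, for which the problem is solvable. The controller is explicit but slow, and it is meant to establish what feedback can achieve.

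The proof divides the energy of the plant among narrow frequency bands which the controller creates on line. Within a band, the work done on the plant can be measured up to an unknown, nearly constant matrix. The controller searches for a direction which extracts energy. The search is bounded because a band of an NI plant cannot give up more energy than it holds. Several ingredients have a history. The search uses the ideas of \cite{nussbaum1983} and of the unmixing sets of \cite{martensson1991}. On-line accounting of work appears in \cite{hannaford2002}, and single frequency control of unknown plants in \cite{pigg2010}. The proof of Theorem~\ref{th:linear} combines the Poisson integral argument of \cite{freudenberg1985} with analytic continuation in a parameter, as in \cite{herman1983}.

\section{Preliminaries}\label{sec:preliminaries}

This section defines the plants, the sensors and actuators, and the controller, and collects three lemmas. All signals vanish for $t<0$, and $|\cdot|$ is the Euclidean norm.

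\begin{definition}\label{def:NI}
An NI plant is a system
\begin{equation}\label{plant}
\dot x=A(x-C^*u),\quad y=Cx,\quad x(0)=x_0,
\end{equation}
on a real Hilbert space $X$, such that:
\begin{enumerate}
\item[1)] $A$ generates a contraction semigroup and has a compact inverse;
\item[2)] $C:X\to\mathbb{R}^m$ is bounded;
\item[3)] $Cv\neq0$ for every complex eigenvector $v$ of $A$ whose eigenvalue is imaginary.
\end{enumerate}
Its transfer function is $G(s)=CC^*-sC(sI-A)^{-1}C^*$. For $\gamma>0$, $\mathcal N_\gamma$ denotes the class of NI plants with $G(0)=CC^*\leq\gamma I$.
\end{definition}

By the NI lemma of \cite{xiong2010}, a minimal realization of a strictly proper rational NI transfer function with no pole at the origin satisfies $AY+YA^T\leq0$ and $B=-AYC^T$ for some $Y>0$. Coordinates in which $Y=I$ give \eqref{plant}. The form \eqref{plant} also covers structures $\ddot q+\mathsf Kq=\mathsf Bu$, $y=\mathsf B^*q$, where $\mathsf K>0$ has a compact inverse and $\mathsf K^{-1/2}\mathsf B$ is bounded, with or without bounded nonnegative damping. Here $x=(\mathsf K^{1/2}q,\dot q)$, so $\|x\|^2$ is twice the mechanical energy. Condition 3) is necessary for stabilization, since a mode which violates it is not affected by $u$.

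For locally absolutely continuous $u$ with $u(0)=0$, the solution of \eqref{plant} is $x=z+C^*u$, where
\begin{equation}\label{z}
z(t)=e^{At}x_0-\int_0^te^{A(t-\rho)}C^*\dot u(\rho)\,d\rho .
\end{equation}
If $X$ is finite-dimensional, any locally integrable $u$ is allowed.

\begin{definition}\label{def:F}
Let $\kappa\geq1$. The class $\mathcal F_\kappa$ consists of the transfer functions $F(s)=\int e^{-st}f(dt)$, where $f$ is a real $m\times m$ matrix measure on $[0,\infty)$ with total variation measure $|f|$, such that:
\begin{enumerate}
\item[1)] $\int(1+t)\,|f|(dt)\leq\kappa$ and $\|F(j)\|\geq1/\kappa$;
\item[2)] $F(j\omega)$ is invertible and $\|F(j\omega)\|\,\|F(j\omega)^{-1}\|\leq\kappa$ for $\omega>0$;
\item[3)] $\|\frac{d}{d\omega}F(j\omega)\|\leq\kappa(1+1/\omega)\|F(j\omega)\|$ for $\omega>0$.
\end{enumerate}
\end{definition}

For example, $\pm e^{-\tau s}I\in\mathcal F_\kappa$ for $0\leq\tau\leq\kappa-1$. More generally, let $F_0$ be a stable proper scalar rational function with no zero $j\omega$, $\omega>0$. Its relative degree and its other zeros are arbitrary. Since $F_0'/F_0$ is a sum of simple fractions, one class $\mathcal F_\kappa$ contains $\pm e^{-\tau s}F_0(s)I$ for all $\tau$ in a given bounded interval. Different delays in different channels and constant invertible cross-coupling can also be included.

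We will consider a plant connected to a controller $\mathcal K$ through an actuator $F_a$ and a sensor $F_s$:
\begin{equation}\label{loop}
u=f_a*r+d,\qquad \eta=f_s*y+n,\qquad r=\mathcal K\eta .
\end{equation}
A controller is any causal map $\mathcal K$. The noise $n$ belongs to $L^2$. The disturbance $d$ is locally absolutely continuous, with $\dot d\in L^1$ and $d(0)=d(\infty)=0$. The size of the data is
\[
\iota=\|x_0\|+\|\dot d\|_{L^1}+\|n\|_{L^2}.
\]

\begin{definition}\label{def:stab}
A controller uniformly stabilizes a family of plants, actuators and sensors if there is a constant $M$ with the following property. For every member of the family and all data, the loop has exactly one solution on each interval $[0,T]$, and
\begin{align}
&\|x(t)\|+|r(t)|\leq M\iota\quad\text{for all }t\geq0,\label{bound}\\
&\|x(t)\|+|r(t)|\to0\quad\text{as }t\to\infty.\label{conv}
\end{align}
\end{definition}

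\begin{remark}
This is the guarantee which the NI stability result provides when $F_a=F_s=I$. Take a finite-dimensional plant in $\mathcal N_\gamma$ and the SNI controller $\dot r=\eta-2\gamma r$, $r(0)=0$. The Lyapunov function of \cite{ghallab2016} becomes $V=\|x\|^2+2\gamma|r|^2-2y^Tu$, and
\[
\dot V\leq-2|\dot r|^2+2\dot r^Tn-2\dot d^{\,T}y\leq\tfrac12|n|^2+2\sqrt\gamma\,\|x\|\,|\dot d|.
\]
Since $\|x\|^2+2\gamma|r|^2-2\sqrt\gamma\|x\||r|$ is positive definite, \eqref{bound} holds with $M$ depending only on $\gamma$. Also, \eqref{DC} holds and gives \eqref{conv}.
\end{remark}

The first lemma lets us divide the energy by frequency even when the plant is damped. We use the same letter for $X$ and its complexification.

\begin{lemma}\label{lem:dil}
Let $A$ satisfy condition 1) of Definition~\ref{def:NI}. There is a Hilbert space $\mathcal H\supset X$, with orthogonal projection $P$ onto $X$, and a self-adjoint operator $\Omega$ on $\mathcal H$ such that $e^{At}=Pe^{j\Omega t}|_X$ for $t\geq0$. Let $E$ be the spectral measure of $\Omega$. For $\lambda\in\mathbb R$, let $\Pi_\lambda$ be the orthogonal projection of $X$ onto $\ker(A-j\lambda I)$. Then:
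\begin{enumerate}
\item[1)] $PE([-R,R])$ is compact for every $R>0$;
\item[2)] $PE(\{\lambda\})=\Pi_\lambda P$;
\item[3)] the $\Pi_\lambda$ are mutually orthogonal, and $e^{At}(I-\Pi)\to0$ strongly, where $\Pi=\sum_\lambda\Pi_\lambda$.
\end{enumerate}
\end{lemma}

\begin{pf}
The existence of $\Omega$ is the unitary dilation theorem; see Chapter I of \cite{nagy2010}. On $X$,
\[
2P(I+\Omega^2)^{-1}=(I-A)^{-1}+(I-A^*)^{-1}.
\]
The right side is compact. Hence $P(I+\Omega^2)^{-1/2}$ is compact, which gives 1).

For $v\in X$, the mean ergodic theorem gives
\[
PE(\{\lambda\})v=\lim_{T\to\infty}\frac1T\int_0^Te^{-j\lambda t}e^{At}v\,dt=\Pi_\lambda v .
\]
Thus $\|E(\{\lambda\})v\|^2=\langle\Pi_\lambda v,v\rangle=\|PE(\{\lambda\})v\|^2$, so $E(\{\lambda\})P=\Pi_\lambda P$. Taking adjoints gives 2). These formulas also show that the $\Pi_\lambda$ are mutually orthogonal and commute with $e^{At}$.

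On the range of $I-\Pi$, the generator has compact resolvent and no imaginary eigenvalue, and hence no imaginary spectrum. A bounded semigroup with this property tends strongly to zero, by \cite{arendt1988}.
\hfill$\square$
\end{pf}

We now define the controller $\mathcal K_\kappa$, which depends only on $\kappa$ and $m$. Put
\[
\theta=\frac1{8\kappa^2},\qquad h=\frac{\theta}{4\kappa^3}.
\]
Fix unitary $m\times m$ matrices $U_1,\dots,U_D$ such that every unitary matrix is within distance $\theta$ of one of them, and set $U_{i+D}=U_i$. Let $\phi(t)=2\sin^2(\pi t)$ on $[0,1]$ and $\phi=0$ elsewhere, and put $\phi_L(t)=\phi(t/L)/L$. Then $\int\phi_L=1$, $\phi_L\leq2/L$ and $\|\dot\phi_L\|_{L^1}=4/L$.

The controller stores a finite list, initially empty, of disjoint compact intervals in $(0,\infty)$, called \emph{bands}. Each band goes through \emph{rounds} $1,2,\dots$, and each round has a \emph{total} which starts at zero. Time is divided into stages $[t_k,t_{k+1}]$, with $t_1=0$. Stage $k$ is as follows.

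\begin{enumerate}
\item[1.] Let $\delta_k$ be the smaller of $h2^{-k}/(6k)$ and one third of the least distance between two bands. The latter is ignored if there are fewer than two bands. Put
\[
L_k=(e^{2\kappa k}/\delta_k)^2,\qquad t_{k+1}=t_k+2L_k .
\]
For $t'\in\{t_k,t_k+L_k\}$ and a signal $g$, write
\[
\langle g\rangle_{\omega,t'}=\int\phi_{L_k}(t-t')e^{-j\omega t}g(t)\,dt .
\]
\item[2.] Apply $r=0$ on $[t_k,t_k+L_k]$. Let $\omega_k$ be the least maximizer of $|\langle\eta\rangle_{\omega,t_k}|$ over $\omega\in[1/k,k]$, and put $p_k=\langle\eta\rangle_{\omega_k,t_k}$.
\item[3.] The interval $I_k=[\omega_k-\delta_k,\omega_k+\delta_k]$ meets at most one band. If it meets one, enlarge that band by $I_k$. Otherwise, make $I_k$ a new band. The stage \emph{belongs} to this band. Let $i$ be the number of its current round.
\item[4.] If $p_k=0$, put $\alpha_k=0$ and $a_k=0$. Otherwise put
\[
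\alpha_k=\sigma2^{-\nu_k}/k,\qquad a_k=\alpha_kU_i\,p_k/|p_k| .
\]
Here $\sigma$ is the first nonzero term of $|p_1|,|p_2|,\dots$, and $\nu_k$ is the current number of bands plus the number of earlier failed stages. On $[t_k+L_k,t_{k+1}]$ apply
\[
r(t)=\omega_k^{-1}\phi_{L_k}(t-t_k-L_k)\Im(a_ke^{j\omega_kt}).
\]
\item[5.] Put $q_k=\langle\eta\rangle_{\omega_k,t_k+L_k}$. The stage \emph{succeeds} if $p_k\neq0$ and $|q_k-p_k|\leq\theta|p_k|$, and \emph{fails} otherwise. After a success, add $\chi_k=\alpha_k|p_k|$ to the total of round $i$ of the band. Then close this round and open the next one if its total is at least $1/\theta$ times the sum of the totals of the earlier rounds of the band.
\end{enumerate}

The command on each half stage is fixed before that half stage begins, and $t_k\to\infty$. Hence the loop has a unique solution, and $r$ is continuously differentiable. If all $p_k$ vanish, we set $\sigma=0$.

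In the analysis, a band $J$ is identified with the union of its values over all stages. These unions are still disjoint intervals. Since $\omega\geq1/(2k)$ on $I_k$,
\begin{equation}\label{width}
\int_J(1+1/\omega)\,d\omega\leq\sum_k6k\delta_k\leq h .
\end{equation}
Let $\mathcal S_J$ be the set of successful stages which belong to $J$.

Until the end of the proof of Theorem~\ref{th:main}, the plant is in $\mathcal N_\gamma$, $F_a,F_s\in\mathcal F_\kappa$, and the controller is $\mathcal K_\kappa$. The letter $c$ denotes constants which depend only on $\gamma$, $\kappa$ and $m$. Define $w=Cz=y-G(0)u$ and
\begin{align*}
v_k(t)&=\phi_{L_k}(t-t_k-L_k)\Re\big(F_a(j\omega_k)a_ke^{j\omega_kt}\big),\\
\epsilon_k&=2^{-k}\iota+\int_{t_k}^{t_{k+1}}|\dot u-v_k|\,dt .
\end{align*}

\begin{lemma}\label{lem:est}
The following estimates hold.
\begin{enumerate}
\item[1)] $\sigma\leq c\iota$, the sum of $\alpha_k$ over the failed stages is at most $\sigma$, and $|r|\leq\sigma/L_k$ during stage $k$.
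\item[2)] $\sum_k\epsilon_k\leq c\iota$ and $\int_{t_k}^{t_{k+1}}|\dot u|\,dt\leq\kappa\alpha_k+\epsilon_k$.
\item[3)] For $\omega\in[1/k,k]$ and $t'\in\{t_k,t_k+L_k\}$,
\begin{equation}\label{demod}
\big|F_s(j\omega)^{-1}\langle\eta\rangle_{\omega,t'}-\langle w\rangle_{\omega,t'}\big|\leq c2^{-k}\iota .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{pf}
1) Until $\sigma$ has been measured we have $r=0$, and so $|y|\leq c\iota$ by \eqref{z}. Also $|\langle n\rangle_{\omega,t'}|\leq2\iota/\sqrt{L_k}$. Hence $\sigma\leq c\iota$. At the $i$th failed stage $\nu_k\geq i$, which gives the second claim. The third follows from $\alpha_k\leq\sigma/(2k)$ and $\omega_k\geq1/k$.

2) We have $\dot u=f_a*\dot r+\dot d$. On stage $k$, $\dot r$ differs from $\phi_{L_k}(t-t_k-L_k)\Re(a_ke^{j\omega_kt})$ by at most $4k\alpha_k/L_k$ in $L^1$. Moreover,
\begin{equation}\label{shift}
\|\phi_L(\cdot-\rho)-\phi_L\|_{L^1}\leq4|\rho|/L .
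\end{equation}
Therefore the convolution of that function with $f_a$ differs from $v_k$ by at most $4\kappa\alpha_k/L_k$ in $L^1(0,\infty)$. Thus
\[
\Big\|\dot u-\sum_kv_k\Big\|_{L^1}\leq\iota+\sum_k\frac{4\kappa(1+k)\alpha_k}{L_k}\leq c\iota .
\]
Finally, $v_k$ is supported in stage $k$ and $\|v_k\|_{L^1}\leq\kappa\alpha_k$.

3) By 2) and \eqref{z}, $|u|$, $|y|$ and $\int_0^t|\dot u|$ are at most $ck\iota$ for $t\leq t_{k+1}$. We omit the subscripts $\omega,t'$. Fubini's theorem and \eqref{shift} give
\[
|\langle\eta\rangle-F_s(j\omega)\langle y\rangle|\leq ck\iota/L_k+2\iota/\sqrt{L_k}.
\]
Integrating condition 3) of Definition~\ref{def:F} from $1$ to $\omega$ gives $\|F_s(j\omega)\|\geq e^{-2\kappa k}/\kappa$, and so $\|F_s(j\omega)^{-1}\|\leq\kappa^2e^{2\kappa k}$. Hence
\[
|F_s(j\omega)^{-1}\langle\eta\rangle-\langle y\rangle|\leq ck\delta_k\iota\leq c2^{-k}\iota .
\]
Integration by parts gives $|\langle u\rangle|\leq ck^2\iota/L_k\leq c2^{-k}\iota$. Since $w=y-G(0)u$, \eqref{demod} follows.
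\hfill$\square$
\end{pf}

We will see that the change of energy in stage $k$ is close to
\[
W_k=\Re\big(a_k^*\Lambda(\omega_k)q_k\big),\quad
\Lambda(\omega)=-2F_a(j\omega)^*F_s(j\omega)^{-1}.
\]
The controller does not know $\Lambda$. The next lemma shows that a limit on the energy which can be taken out of a band nevertheless limits the energy which is put into it.

\begin{lemma}\label{lem:search}
For each band $J$ there is $\ell_J>0$ such that
\begin{equation}\label{Wbound}
\ell_J\leq2\|\Lambda(\omega_k)\|,\quad |W_k|\leq2\ell_J\chi_k\quad(k\in\mathcal S_J),
\end{equation}
and the following holds. Suppose that, for some $R\geq0$ and $\bar k$, every $l\in\mathcal S_J$ with $l\leq\bar k$ satisfies
\[
\ell_J\chi_l\leq R\quad\text{and}\quad\sum_{k\in\mathcal S_J,\,k\leq l}W_k\geq-R .
\]
Then $\ell_J\sum_{k\in\mathcal S_J,\,k\leq\bar k}\chi_k\leq cR$.
\end{lemma}

\begin{pf}
Definition~\ref{def:F} gives $\|\Lambda\|\|\Lambda^{-1}\|\leq\kappa^2$ and $2\|F_a\|\|F_s^{-1}\|\leq\kappa\|\Lambda\|$. By the product rule,
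\begin{align*}
\|\Lambda'(\omega)\|&\leq2(\kappa+\kappa^2)(1+1/\omega)\|F_a\|\|F_s^{-1}\|\\
&\leq2\kappa^3(1+1/\omega)\|\Lambda(\omega)\| .
\end{align*}
Let $\Lambda_J$ be the value of $\Lambda$ at a fixed point of $J$, and put $\ell_J=\|\Lambda_J\|$. By \eqref{width} and Gronwall's inequality,
\[
\|\Lambda(\omega)-\Lambda_J\|\leq(e^{\theta/2}-1)\ell_J\leq\theta\ell_J\quad(\omega\in J).
\]
Together with $|q_k-p_k|\leq\theta|p_k|$, this gives \eqref{Wbound}.

Write $\Lambda_J=YZ$ with $Y$ unitary and $Z\geq\kappa^{-2}\ell_JI=8\theta\ell_JI$. Call round $i$ \emph{good} if $\|U_i+Y\|\leq\theta$. Any $D$ consecutive rounds include a good one. For a successful stage in a good round, replace $q_k$ by $p_k$, then $\Lambda(\omega_k)$ by $\Lambda_J$, and then $U_i$ by $-Y$ in $W_k$. The total change is at most $(3+\theta)\theta\ell_J\chi_k$, and the result is at most $-8\theta\ell_J\chi_k$. Hence $W_k\leq-4\theta\ell_J\chi_k$.

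Let $S_i$ be the sum of the totals of rounds $1,\dots,i$ at the end of stage $\bar k$, with $S_0=0$. The closing rule gives
\begin{equation}\label{growth}
S_i\leq(1+1/\theta)S_{i-1}+R/\ell_J .
\end{equation}
If round $i$ is good and has been closed, then $S_{i-1}\leq\theta(S_i-S_{i-1})$. Summing $W_k$ up to its last stage, we get
\begin{align*}
-R&\leq2\ell_JS_{i-1}-4\theta\ell_J(S_i-S_{i-1})\\
&\leq-2\theta\ell_J(S_i-S_{i-1})\leq-\theta\ell_JS_i .
\end{align*}
Thus $\ell_JS_i\leq R/\theta$. At most $D$ rounds follow the last closed good round, and if there is none, there are at most $D$ rounds in all. Applying \eqref{growth} at most $D$ times completes the proof.
\hfill$\square$
\end{pf}

\section{Main results}\label{sec:main-results}

Our first theorem restores the NI stability guarantee in the presence of unknown sensor and actuator dynamics.

\begin{theorem}\label{th:main}
Let $\kappa\geq1$. For every $\gamma>0$, the controller $\mathcal K_\kappa$ uniformly stabilizes all plants in $\mathcal N_\gamma$ with all actuators and sensors $F_a,F_s\in\mathcal F_\kappa$. The controller does not depend on $\gamma$, and the constant $M$ in \eqref{bound} depends only on $\gamma$, $\kappa$ and $m$.
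\end{theorem}

\begin{pf}
\emph{Step 1: the energy balance.} Extend $C$ to $\mathcal H$ as $CP$, and define
\[
\zeta(t)=x_0-\int_0^te^{-j\Omega\rho}C^*\dot u(\rho)\,d\rho,\qquad\zeta_k=\zeta(t_k).
\]
Then $z=Pe^{j\Omega t}\zeta$, $w=Ce^{j\Omega t}\zeta$, and
\begin{equation}\label{energy}
\frac{d}{dt}\|\zeta\|^2=-2\dot u^Tw .
\end{equation}
By Lemma~\ref{lem:est},
\begin{equation}\label{slow}
\|\zeta(t)-\zeta_k\|\leq c(\alpha_k+\epsilon_k)\quad(t_k\leq t\leq t_{k+1}),
\end{equation}
and the right side tends to zero. Fix $\bar k$ and put
\[
N=\iota+\max_{t\leq t_{\bar k+1}}\|\zeta(t)\| .
\]
We have $\int v_k^Tw\,dt=\Re(a_k^*F_a(j\omega_k)^*\langle w\rangle_{\omega_k,t_k+L_k})$. Hence \eqref{energy} and \eqref{demod} give
\begin{equation}\label{work}
\big|\|\zeta_{k+1}\|^2-\|\zeta_k\|^2-W_k\big|\leq cN\epsilon_k\quad(k\leq\bar k).
\end{equation}

Next we show that a stage acts almost only on its own band. Put $E_J=E(J\cup(-J))$. These projections are mutually orthogonal. Let $\hat\phi(\xi)=\int\phi(t)e^{j\xi t}dt$, so that $|\hat\phi(\xi)|\leq\min\{1,4/|\xi|\}$, and let
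\begin{equation}\label{Phi}
\Phi_k(\xi)=e^{j(\xi-\omega)t'}\hat\phi(L_k(\xi-\omega)).
\end{equation}
With $\omega=\omega_k$, $t'=t_k+L_k$ and $\tilde a=F_a(j\omega_k)a_k$,
\[
2\int e^{-j\Omega t}C^*v_k\,dt=\Phi_k(\Omega)^*C^*\tilde a+\Phi_k(-\Omega)C^*\overline{\tilde a}.
\]
Outside $I_k$ we have $|\Phi_k|\leq4/(L_k\delta_k)\leq2^{-k}$. Define
\[
g_k=\begin{cases}(I-E_J)(\zeta_{k+1}-\zeta_k),&k\in\mathcal S_J,\\
\zeta_{k+1}-\zeta_k,&\text{stage $k$ fails.}\end{cases}
\]
Then $\|g_k\|\leq c\epsilon_k$ in the first case, and \eqref{slow} applies in the second. Lemma~\ref{lem:est} gives $\sum_k\|g_k\|\leq c\iota$.

If $J$ is the $i$th band to be created, put
\begin{align*}
\Gamma_J&=\|E_Jx_0\|+\sum_k\|E_Jg_k\|,\\
\beta_J&=2^{-i}\sigma+\sum_{k\in\mathcal S_J}\epsilon_k .
\end{align*}
Note that $\alpha_k\leq\beta_J$ for $k\in\mathcal S_J$. By Minkowski's inequality and Lemma~\ref{lem:est},
\begin{equation}\label{sums}
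\sum_J\Gamma_J^2\leq c\iota^2,\qquad\sum_J\beta_J\leq c\iota .
\end{equation}

\emph{Step 2: the uniform bound.} Let $N_J$ be the maximum of $\|E_J\zeta_k\|$ over $k\leq\bar k+1$. Consider the increment of $\|E_J\zeta_k\|^2$ in a stage $k\leq\bar k$. If $k\in\mathcal S_J$, it differs from the increment of $\|\zeta_k\|^2$ by at most $2N\|g_k\|$, and so from $W_k$ by at most $cN\epsilon_k$. If $k\notin\mathcal S_J$, then $E_J(\zeta_{k+1}-\zeta_k)=E_Jg_k$, and the increment has modulus at most $2N_J\|E_Jg_k\|$. Therefore, for $0\leq l\leq\bar k$,
\begin{equation}\label{account}
\Big|\|E_J\zeta_{l+1}\|^2-\sum_{k\in\mathcal S_J,\,k\leq l}W_k\Big|\leq R_J,
\end{equation}
where $R_J=2\Gamma_JN_J+cN\beta_J$. In particular, these partial sums of $W_k$ are at least $-R_J$.

For $k\in\mathcal S_J$ with $k\leq\bar k$, we use \eqref{Wbound}, condition 2) of Definition~\ref{def:F} and \eqref{demod} to get
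\begin{align*}
\ell_J\chi_k&\leq c\alpha_k\|F_s(j\omega_k)^{-1}\|\,|q_k|\\
&\leq c\alpha_k|F_s(j\omega_k)^{-1}q_k|\leq cN\beta_J .
\end{align*}
After enlarging the constant in $R_J$, Lemma~\ref{lem:search} applies and gives
\begin{equation}\label{total}
\ell_J\sum_{k\in\mathcal S_J,\,k\leq\bar k}\chi_k\leq cR_J .
\end{equation}
Now \eqref{Wbound}, \eqref{account} and \eqref{total} yield $N_J^2\leq cR_J$, and hence
\begin{equation}\label{NJ}
N_J^2\leq c(\Gamma_J^2+N\beta_J).
\end{equation}

Let $E_0=I-\sum_JE_J$. Then $E_0\zeta_k=E_0(x_0+\sum_{l<k}g_l)$ is a convergent sequence with norm at most $c\iota$. Summing \eqref{NJ} and using \eqref{slow} and \eqref{sums}, we obtain $N^2\leq c(\iota^2+N\iota)$. Thus $N\leq c\iota$, independently of $\bar k$.

By Lemma~\ref{lem:est}, $r$ is bounded by $c\iota$ and tends to zero. The same then holds for $u=f_a*r+d$. Since $x=z+C^*u$, this proves \eqref{bound}. Letting $\bar k\to\infty$ in \eqref{total} and \eqref{NJ}, we also get
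\begin{align}
&\sum_{k\in\mathcal S_J}\chi_k<\infty\quad\text{for each band }J,\label{finite}\\
&\sum_J\sup_k\|E_J\zeta_k\|^2<\infty .\label{tight}
\end{align}

\emph{Step 3: stages at which an undamped mode is visible.} Put
\[
b_k(\lambda)=F_s(j\lambda)CE(\{\lambda\})\zeta_k,\qquad\mu_k=\sup_{\lambda>0}|b_k(\lambda)| .
\]
Fix $\varepsilon>0$ and let $\mathcal V=\{k:\mu_k\geq\varepsilon\}$. We claim that the stages in $\mathcal V$ belong to finitely many bands, and that all but finitely many of them succeed, create no band and have $|p_k|\geq\varepsilon/2$. It suffices to show that every infinite sequence in $\mathcal V$ has a subsequence of stages which have these three properties and belong to one band.

The $\zeta_k$ are bounded and $\sum_\lambda\|E(\{\lambda\})C^*\|^2<\infty$. Hence there is a finite set, independent of $k$, outside which $|b_k(\lambda)|<\varepsilon/2$. We may therefore pass to a subsequence along which $|b_k(\lambda_0)|\geq\varepsilon$ for a fixed $\lambda_0>0$, the vectors $\zeta_k$ converge weakly, and $\omega_k\to\lambda_1\in[0,\infty]$. Then $b_k(\lambda)$ has a limit $b(\lambda)$ for each $\lambda$. Also $b(0)=0$, by Lemma~\ref{lem:dil} and the invertibility of $A$.

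Let $\omega=\omega(k)\in[1/k,k]$ be any frequencies tending to $\lambda\in[0,\infty]$, and let $t'\in\{t_k,t_k+L_k\}$. By \eqref{demod} and \eqref{slow},
\[
\langle\eta\rangle_{\omega,t'}=F_s(j\omega)C\Phi_k(\Omega)\zeta_k+o(1),
\]
with $\Phi_k$ as in \eqref{Phi}. We have $|\Phi_k|\leq1$, and $\Phi_k(\xi)\to0$ for every real $\xi\neq\lambda$. Since $C^*$ has finite rank, dominated convergence gives $\|\Phi_k(\Omega)^*E(\mathbb R\setminus\{\lambda\})C^*\|\to0$. Hence
\begin{equation}\label{line}
\langle\eta\rangle_{\omega,t'}=b(\lambda)e^{j(\lambda-\omega)t'}\hat\phi(L_k(\lambda-\omega))+o(1),
\end{equation}
where the first term is absent if $\lambda=\infty$.

Taking $\omega=\lambda_0$ in \eqref{line} and using the maximality of $|p_k|$ gives $\liminf|p_k|\geq\varepsilon$. Taking $\omega=\omega_k$ then shows that $0<\lambda_1<\infty$, $b(\lambda_1)\neq0$, and
\[
|p_k|=|b(\lambda_1)|\,|\hat\phi(L_k(\lambda_1-\omega_k))|+o(1).
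\]
Taking $\omega=\lambda_1$ gives $\liminf|p_k|\geq|b(\lambda_1)|$. Now $|\hat\phi|$ is continuous, vanishes at infinity, and is less than $1$ except at $0$. Therefore
\[
L_k(\lambda_1-\omega_k)\to0 .
\]
Comparing \eqref{line} for the two values of $t'$ gives $q_k-p_k\to0$, so the stages eventually succeed. Since $L_k\delta_k\geq1$, the point $\lambda_1$ is interior to some $I_k$, and so to a band. All sufficiently late $\omega_k$ in the subsequence lie in that band. This proves the claim.

\emph{Step 4: every undamped mode decays.} The claim and \eqref{finite} give $\sum_{k\in\mathcal V}\alpha_k<\infty$. Suppose that $\mathcal V$ contained all large $k$. Then $\sigma>0$ and $\nu_k$ would eventually be constant. Hence $\alpha_k$ would eventually be a fixed positive multiple of $1/k$, which is a contradiction. Thus $\mu_l<\varepsilon$ for infinitely many $l$.

By \eqref{slow}, $|\mu_{k+1}-\mu_k|\leq c(\alpha_k+\epsilon_k)$. For large $k\in\mathcal V$, let $l<k$ be the last index outside $\mathcal V$. Then
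\[
\mu_k\leq\varepsilon+c\Big(\alpha_l+\sum_{i\in\mathcal V,\,i>l}\alpha_i+\sum_{i\geq l}\epsilon_i\Big),
\]
and $l\to\infty$ with $k$. Hence $\limsup\mu_k\leq\varepsilon$. As $\varepsilon$ was arbitrary, $\mu_k\to0$.

By Lemma~\ref{lem:dil}, $C\Pi_\lambda z(t)=e^{j\lambda t}CE(\{\lambda\})\zeta(t)$. For $\lambda>0$, this tends to zero because $F_s(j\lambda)$ is invertible. The range of $\Pi_\lambda$ is finite-dimensional and $C$ is injective on it, so $\Pi_\lambda z(t)\to0$. The same holds for $\lambda<0$ because $z$ is real, and $\Pi_0=0$.

\emph{Step 5: convergence of the state.} Every band is bounded and $E_0\zeta_k$ converges. Hence \eqref{tight} gives
\[
\sup_k\|(I-E([-R,R]))\zeta_k\|\to0\quad\text{as }R\to\infty .
\]
By part 1) of Lemma~\ref{lem:dil}, the set of all vectors $Pe^{j\Omega t}\zeta_k$ is relatively compact. By \eqref{slow} and continuity, so is $\{z(t):t\geq0\}$. Step 4 now gives $\Pi z(t)\to0$.

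For fixed $T$ and large $t$, the interval $[t,t+T]$ meets at most two stages. Thus \eqref{z} and Lemma~\ref{lem:est} give $z(t+T)-e^{AT}z(t)\to0$, and so
\[
\limsup_{t\to\infty}\|z(t)\|\leq\sup_{t\geq0}\|e^{AT}(I-\Pi)z(t)\| .
\]
The right side tends to zero as $T\to\infty$, because the convergence in part 3) of Lemma~\ref{lem:dil} is uniform on compact sets. Therefore $x=z+C^*u\to0$, which proves \eqref{conv}.
\hfill$\square$
\end{pf}

\begin{remark}
Theorem~\ref{th:main} applies with $F_a=I$ and with $F_a=-I$. Thus both $\mathcal K_\kappa$ and $-\mathcal K_\kappa$ stabilize $\mathcal N_\gamma$, whereas $H$ and $-H$ cannot both be SNI. The proof is also unchanged if $\sigma$ is replaced by $\min\{\sigma,r_{max}\}$, and then $|r|\leq r_{max}$ for any prescribed $r_{max}>0$. On the other hand, the stages lengthen at least exponentially, and the constant $M$ obtained above is large.
\end{remark}

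We next show that nonlinearity is essential. Call a controller \emph{linear} if it is linear on continuous signals and, for each $T$, there is $c_T$ such that
\[
|(\mathcal K\eta)(t)|\leq c_T\max_{\rho\leq t}|\eta(\rho)|\quad(0\leq t\leq T).
\]
No restriction is placed on the growth of $c_T$. This includes time-varying state-space controllers with locally bounded coefficients and zero initial state, as well as linear sampled-data and delay controllers.

For the rest of the paper $m=1$. Let $R_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $e_1=[1\ \ 0]^T$. The plant \eqref{plant} with $A=\omega R_0$ and $C=\sqrt\gamma\,e_1^T$ belongs to $\mathcal N_\gamma$ and has the transfer function
\[
G_\omega(s)=\frac{\gamma\omega^2}{s^2+\omega^2},\qquad\omega>0 .
\]

\begin{theorem}\label{th:linear}
Let each of $F_a$ and $F_s$ be a fixed stable proper rational function times a delay, possibly zero, and write $F=F_aF_s=e^{-\tau s}F_0$ with $F_0$ rational. Assume that $\tau>0$, or that $F_0$ is strictly proper and has a zero in $\Re[s]>0$. Suppose that a linear controller gives \eqref{bound} for all of the plants $G_\omega$, with one constant $M$. Then \eqref{conv} fails, for some data, for almost every $\omega>0$. In particular, no linear controller uniformly stabilizes $\mathcal N_\gamma$.
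\end{theorem}

\begin{pf}
Put $s=j\omega$. The plant is $\ddot y=s^2(y-\gamma u)$. The quantity $\xi=(y+\dot y/s)/2$ equals $\sqrt\gamma(x_1-jx_2)/2$ and satisfies $\dot\xi=s\xi-\gamma su/2$. With $d=0$, Fubini's theorem gives
\begin{equation}\label{amp}
e^{-sT}\xi(T)=\xi(0)-\frac{\gamma s}2\Big(F_a(s)\int_0^Te^{-st}r\,dt-\Delta_T\Big),
\end{equation}
where
\[
|\Delta_T|\leq\int_0^T|r(t)|\;|f_a|((T-t,\infty))\,dt .
\]
Thus $|\Delta_T|\leq\sup|r|\int t\,|f_a|(dt)$, and $\Delta_T\to0$ if $r$ is bounded and tends to zero.

By linearity we may use complex data. Take $y(0)=1$, $\dot y(0)=s$ and
\begin{equation}\label{noise}
n(t)=\int_{(t,\infty)}e^{s(t-\rho)}f_s(d\rho).
\end{equation}
This $n$ is the transient of a sensor which was already observing the oscillation before time zero. We have $\xi(0)=1$, and the size of the data is bounded independently of $\omega$. The measurement is
\[
\eta=F_s(s)e^{st}-k_s*r,\quad k_s=\gamma f_s*f_a*(s\sinh(s\,\cdot)).
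\]
Hence $\eta=F_s(s)\psi_s$ and $r=F_s(s)\mathcal K\psi_s$, where
\begin{equation}\label{volterra}
\psi_s=e^{st}-k_s*\mathcal K\psi_s .
\end{equation}

Equation \eqref{volterra} makes sense for every complex $s$. It is of Volterra type, so its Neumann series converges in $C[0,T]$, locally uniformly in $s$. Therefore
\[
Q_T(s)=\frac{\gamma s}2\int_0^Te^{-st}(\mathcal K\psi_s)(t)\,dt
\]
is entire. Put $\Theta_T=1-FQ_T$. By \eqref{amp}, \eqref{bound} and conjugate symmetry,
\begin{equation}\label{axis}
|\Theta_T(j\omega)|\leq M_1|1+j\omega|\quad(\omega\in\mathbb R),
\end{equation}
with $M_1$ independent of $T$. Moreover, $\Theta_T(j\omega)\to0$ as $T\to\infty$ whenever \eqref{conv} holds for $G_\omega$ and all data.

We check that, for fixed $T$, $Q_T$ grows at most polynomially in $\Re[s]\geq0$. Let $\Psi(t)=\max_{\rho\leq t}|e^{-s\rho}\psi_s(\rho)|$. Then $|e^{-st}(\mathcal K\psi_s)(t)|\leq c_T\Psi(t)$, so it suffices to bound $\Psi(T)$. Below, $c'$ denotes constants which may depend on $T$ but not on $s$.

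If $\tau>0$, then $k_s$ vanishes on $[0,\tau)$ and $|e^{-st}k_s(t)|\leq c'|s|$. Hence $\Psi=1$ on $[0,\tau]$, and afterwards
\[
\Psi(t)\leq1+c'|s|\Psi(t-\tau).
\]
This gives a polynomial bound. If $\tau=0$, then $F_0$ is strictly proper and its impulse response has bounded variation. Integration by parts gives $|e^{-st}k_s(t)|\leq c'$, and Gronwall's inequality gives $\Psi(T)\leq c'$.

The Phragm\'en--Lindel\"of principle now extends \eqref{axis} to $|\Theta_T(s)|\leq M_1|1+s|$ in $\Re[s]\geq0$. For $\Re[s]>0$, the Poisson inequality for bounded analytic functions gives
\[
\log\Big|\frac{\Theta_T(s)}{1+s}\Big|\leq\frac1\pi\int_{\mathbb R}\log\Big|\frac{\Theta_T(j\omega)}{1+j\omega}\Big|\frac{\Re[s]\,d\omega}{|s-j\omega|^2}.
\]
Let $T\to\infty$ through the integers. Suppose that the Borel set on which $\Theta_T(j\omega)\to0$ has positive measure. By \eqref{axis} and Fatou's lemma, $\Theta_T(s)\to0$ for every $s$ with $\Re[s]>0$.

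If $F_0(s_0)=0$ with $\Re[s_0]>0$, this contradicts $\Theta_T(s_0)=1$. If $\tau>0$, apply the Phragm\'en--Lindel\"of principle to $F_0Q_T/(1+s)$, whose modulus on the axis is at most $M_1+1$. This gives
\[
|1-\Theta_T(s)|\leq(M_1+1)(1+s)e^{-\tau s}\quad(s>0).
\]
Letting $T\to\infty$ and then $s\to\infty$ again gives a contradiction.
\hfill$\square$
\end{pf}

In Theorem~\ref{th:main} the phase of the loop at each resonance is unknown, so one may ask whether colocation plays any part. The next theorem shows that it does.

\begin{theorem}\label{th:needNI}
Let $F_a=F_s=1$. No controller uniformly stabilizes the class of minimal systems $\dot x=A(x-Bu)$, $y=Cx$, of order at most four, with $A$ skew-symmetric and invertible and $\|B\|,\|C\|\leq1$.
\end{theorem}

\begin{pf}
Suppose that such a controller exists, and let $0<\varepsilon,\delta\leq1/2$. Take $A=R_0$, $B=\varepsilon e_1$, $C=e_1^T/2$, $x_0=e_1$ and $d=n=0$. By \eqref{conv}, $\|x(T)\|\leq1/2$ for some $T$. Hence the input satisfies
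\[
\Big|\int_0^Te^{-R_0t}R_0e_1u(t)\,dt\Big|\geq\frac1{2\varepsilon}.
\]
Now add in parallel a second mode, initially at rest, with matrices $(1+\delta)R_0$, $e_1/2$ and $\delta e_1^T$. Choose $n$ to cancel the response of this mode to the above input on $[0,T]$, and to vanish afterwards. By causality and uniqueness, the controller applies the same input on $[0,T]$. As $\delta\to0$, we have $\iota\to1$, while the norm of the second mode at time $T$ tends to a limit of at least $1/(4\varepsilon)$. Thus $M\geq1/(4\varepsilon)$ for every $\varepsilon$, which is impossible.
\hfill$\square$
\end{pf}

Combining Theorems~\ref{th:main} and~\ref{th:linear}, we can say which scalar sensor and actuator dynamics can be tolerated.

\begin{corollary}\label{cor}
Let $m=1$ and $\gamma>0$. Let each of $F_a$ and $F_s$ be a stable proper rational function times a delay, possibly zero. Then some controller uniformly stabilizes $\mathcal N_\gamma$ if and only if
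\begin{equation}\label{nozero}
F_a(j\omega)F_s(j\omega)\neq0\quad\text{for all }\omega>0 .
\end{equation}
If the total delay is positive, or if $F_aF_s$ is strictly proper with a zero in $\Re[s]>0$, then no such controller is linear.
\end{corollary}

\begin{pf}
If \eqref{nozero} holds, then $F_a,F_s\in\mathcal F_\kappa$ for some $\kappa$, and Theorem~\ref{th:main} applies. The last statement is Theorem~\ref{th:linear}.

Conversely, suppose that $\mathcal K$ uniformly stabilizes $\mathcal N_\gamma$ and that \eqref{nozero} fails at $\omega$. Consider the plant $G_\omega$ with $y(0)=1$, $\dot y(0)=0$ and $d=0$. If $F_a(j\omega)=0$, we use \eqref{amp}, which does not depend on the linearity of $\mathcal K$. It gives $|\xi(T)|\to1/2$, contrary to \eqref{conv}. If $F_s(j\omega)=0$, let $n$ be the real part of \eqref{noise}. The free oscillation then produces $\eta=0$. Applying \eqref{bound} to zero data shows that $\mathcal K0=0$. Hence the free oscillation solves the loop, again contrary to \eqref{conv}.
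\hfill$\square$
\end{pf}

\end{document}
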